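# Randomization with Additional Information: One Coin Toss Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Freivalds, Karpinski and Smith proved that a class of recursive functions is finitely identifiable if it is finitely identifiable both with a probability above 1/2 and, separately, from an upper bound on the minimal index. We consider machines that use randomization and the bound together. We ask into how many parts a class identified with probability $p$ must be divided so that each part is identified deterministically from the bound. In the worst case the answer is 1 for $p>2/3$, 2 for $6/11<p\le 2/3$, and 3 for $1/2<p\le 6/11$. For $p\le 1/2$ no finite division need exist, although one always exists in the model without the bound. The counterexample is identified with a single coin toss. Conversely, for every $p>0$ there is a division into $O(p^{-2})$ parts, each identified from the bound with probability at least 1/2 using a single coin toss.

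## 1 Introduction

A randomized learner can usually be replaced by finitely many deterministic learners that share the target functions among themselves. For identification in the limit, Pitt [Pit 89] showed that $n$ learners suffice when the probability of success exceeds $1/(n+1)$. For finite identification the relation between probabilities and teams is more intricate [Fre 79, DPVW 91, JSV 95]; see the survey [Amb 01]. Still, finitely many learners suffice there too. Thus a constant amount of advice about the target can replace all the coin tosses. Advice in inductive inference is studied under the name of nonconstructivity in [FZ 11, KKFZ 14].

Another kind of help is an upper bound on the minimal index of the target [FW 79]. Freivalds, Karpinski and Smith [FKS 96, Theorem 13] proved that
$$FIN^+\cap randFIN(p)=FIN\qquad(p>1/2),$$
where the superscript indicates that a bound is supplied. They interpreted this as saying that nothing is gained by combining the two resources. However, their theorem concerns two machines, each with one resource.

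We determine how far this interpretation holds for one machine with both resources. Above probability 1/2 such a machine identifies only unions of at most three $FIN^+$ classes. At probability 1/2 it can identify a class that is not a finite union of classes identifiable with either resource alone. Below 1/2 nothing further is gained, up to finite unions. We have not found this question treated in earlier work. The known team simulations do not answer it, because the successful member of the team may change with the bound.

We now fix the notation. Let $\varphi$ be any Gödel numbering, $\mathcal R$ the class of total recursive functions, and $\min f$ the least index of $f\in\mathcal R$. A number $b$ is a *valid bound* for $f$ if $b\ge\min f$. Strings are regarded as finite functions, and $f{\upharpoonright}t=(f(0),\dots,f(t-1))$. We write $M(b)$ for the machine $M$ supplied with $b$. In one step a machine reads at most one value and tosses at most one fair coin. It *has output $c$ on $\sigma$* if it does so within $|\sigma|$ steps on input $\sigma$. The *weight* of a set of runs is its probability.

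**Definition 1.1** *A class $\mathcal U\subseteq\mathcal R$ is in $EX_k^+$ if there is a deterministic machine $M$, never making more than $k+1$ conjectures, such that for every $f\in\mathcal U$ and every valid bound $b$, the last conjecture of $M(b)$ on $f$ exists and computes $f$. We put $FIN^+=EX_0^+$.*

**Definition 1.2** *A class $\mathcal U\subseteq\mathcal R$ is in $randFIN^+(p)$ if there is a randomized machine $P$, making at most one conjecture in each run, such that for every $f\in\mathcal U$ and every valid bound $b$, $P(b)$ outputs a program for $f$ with probability at least $p$.*

The types $EX_k$, $FIN$ and $randFIN(p)$ are obtained by omitting the bound. A class is in $BC$ if some machine, without a bound, conjectures a correct program on all but finitely many initial segments of each member. Note that $EX_1^+\subseteq randFIN^+(1/2)$: one coin toss selects the first or the second conjecture.

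**Definition 1.3** *The covering number $\kappa^+(p)$ is the least $n$ such that every class in $randFIN^+(p)$ is a union of $n$ classes in $FIN^+$, or $\infty$ if there is no such $n$. The number $\kappa(p)$ is defined likewise from $randFIN(p)$ and $FIN$.*

In terms of advice, the learner is told one of $n$ values, which may depend on the function but not on the bound. The covering numbers are as follows.

| probability | $\kappa(p)$ | $\kappa^+(p)$ |
|---|---|---|
| $2/3<p\le1$ | 1 | 1 |
| $6/11<p\le2/3$ | 2 | 2 |
| $1/2<p\le6/11$ | 2 | 3 |
| $0<p\le1/2$ | finite | $\infty$ |

*Figure 1. Covering numbers without and with the bound*

The last column is the subject of this paper. The first three values of $\kappa$ follow from [Fre 79] and [JSV 95]. Indeed, a probability above 1/2 can be replaced by a team in which $n+1$ of $2n+1$ machines succeed. Duplicating the machines gives a team with at least $2n+1$ successes out of $4n+2$, and such a team is equivalent to one with one success out of two. The finiteness of $\kappa(p)$ follows from the proof of Lemma 2.1.

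Our diagonalizations use the operator recursion theorem [Cas 74]. It allows an effective construction to know the indices of infinitely many distinct programs whose values it is itself defining. We take these indices to be nonzero and call them *fresh* until they are used. To *grow* a string $\sigma$ with a set of these programs means repeatedly to define them to agree with $\sigma$ and then append 0 to $\sigma$. If this goes on forever, they all compute $\sigma0^\infty$. As in [FKS 96, Theorem 10], we force a large minimal index by offering more continuations of a string than there are small programs.

## 2 Randomized identification and mindchanges

We begin with two auxiliary simulations. Both are voting arguments in the manner of [Fre 79], and they use the bound only by passing it on.

Fix a randomized machine $P$, a function $f$ that it identifies with probability $p$, and a valid bound $b$. Let $o(\sigma)$ be the weight of the runs of $P(b)$ that have output on $\sigma$. Call such a run *refuted* if its program is seen within $|\sigma|$ steps to contradict $\sigma$. Let $d(\sigma)$ be the weight of the refuted runs. Both quantities are computable and nondecreasing along $f$.

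**Lemma 2.1** *If $n\ge3$ is an integer and $p>2/n$, then $randFIN^+(p)\subseteq EX^+_{2n-6}$.*

**Proof.** Make the first conjecture when $o$ exceeds $2/n$. Make another whenever $o$ or $d$ has grown by at least $1/n$ since the previous conjecture. Each conjecture uses the runs that have output and are unrefuted at that moment. On argument $x$, it waits until such runs of weight at least $1/n$ agree on a value, and returns this value.

Since $o\le1$ and $d\le1-p<(n-2)/n$, each of the two quantities causes at most $n-3$ mindchanges. After the last conjecture $o$ grows by at most $1/n$. So the correct runs used by this conjecture have weight at least $p-1/n>1/n$, and it is total. A wrong value would eventually increase $d$ by at least $1/n$ and cause another conjecture. □

Without the bound, the case $n=4$ gives $randFIN(p)\subseteq EX_2$ for $p>1/2$. Hence Theorem 6 of [FKS 96], stated there without proof, fails when its parameter is at least 3. We do not use that theorem.

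**Lemma 2.2** *If $p>6/11$, then $randFIN^+(p)\subseteq EX_1^+$.*

**Proof.** Multiply all weights by 11. A run *supports* $\tau$ if it has output on $\tau$ a program whose function extends $\tau$. Call $\tau$ *strong* if its supporters have weight greater than 6. The strong strings are recursively enumerable and include all sufficiently long prefixes of $f$.

Find a strong prefix $\rho_0$ of $f$. The first conjecture starts at $\rho_0$, repeatedly passes to the first strong proper extension $\tau$ with $o(\tau)\le10$ that it finds, and computes the union of this chain. Then search for a strong prefix $\rho$ of $f$ with $o(\rho)+d(\rho)>10$. If one is found, the second conjecture builds a chain from $\rho$ in the same way, without the restriction on $o$.

Suppose the second conjecture is made. While its chain stays in $f$, it can be continued. So failure implies that some strong $\tau\supset\rho$ is not a prefix of $f$. The supporters of $\tau$ that have already output on $\rho$ have weight greater than $6-(11-o(\rho))=o(\rho)-5$. They are wrong on $f$ and are not counted in $d(\rho)$. The wrong runs therefore have weight greater than $o(\rho)+d(\rho)-5>5$, which is impossible.

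Suppose the second conjecture is never made. Then $o+d\le10$ along $f$, so the first chain can be continued while it stays in $f$. Failure gives a strong $\tau\supset\rho_0$ with $o(\tau)\le10$ that is not a prefix of $f$. Its supporters that have output on $\rho_0$ have weight greater than $6-(10-o(\rho_0))>2$. They are all eventually refuted along $f$. Counting the correct runs as well, we eventually have $d>2$ and $o>8$, a contradiction. □

## 3 Additional information and probabilities above 1/2

A class in $EX_k$ is divided into $k+1$ classes in $FIN$ by counting conjectures. With a bound this fails, since the count depends on $b$. We repair the argument by locating $\min f$ on a coarse scale.

**Lemma 3.1** *Let $h(s,x_1,\dots,x_r)$ be total recursive, and let $C\ge2$. There is an $s$ such that $B_j=\varphi_s(j)$ is a total, strictly increasing sequence with $B_0=C$, and $h(s,x_1,\dots,x_r)\le B_{j+1}$ whenever $x_1,\dots,x_r\le B_j$.*

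**Proof.** Given $s$, put $B_0=C$, and let $B_{j+1}$ be the least number exceeding $B_j$ and the finitely many indicated values of $h$. The recursion theorem supplies an $s$ that computes its own sequence. □

In applications $h$ comes from the s-m-n theorem and produces programs that use the scale as a subroutine. We suppress the argument $s$. Let $\lambda(i)$ be the least $j$ with $i\le B_j$, and call $\ell=\lambda(\min f)$ the *level* of $f$. If $\ell\ge2$, then $\ell\le B_{\ell-2}$, and
$$x_1,\dots,x_r\le B_{\ell-2}\ \Longrightarrow\ \varphi_{h(x_1,\dots,x_r)}\ne f, \tag{1}$$
because $B_{\ell-1}<\min f$.

**Theorem 1** *If $\mathcal U\in EX_k^+$ and $\mathcal U\in randFIN^+(p)$ for some $p>1/2$, then $\mathcal U$ is a union of $k+1$ classes in $FIN^+$.*

**Proof.** Let $M$ and $P$ be the respective machines. Put $K=k+1$, and choose an integer $w$ with $1/w\le p-1/2$.

Let $\pi(b,g)$ be the shortest prefix $\sigma$ of $g$ such that, for some $c$ with $b\le c\le|\sigma|$, the runs of $P(c)$ that have output on $\sigma$ have weight greater than 1/2. These runs, for the least such $c$, form the *batch* of $(b,g)$. If $f\in\mathcal U$ and $\min f\le b\le b'$, then both prefixes exist and $\pi(b,f)\subseteq\pi(b',f)$. The correct runs in the batch of $(b,f)$ have weight at least $1/w$.

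We convert a batch into $w$ programs. Call a string *heavy* if the runs of the batch whose programs extend it have weight at least $1/w$. At most $w$ heavy strings can be pairwise incomparable. Enumerate the heavy strings, maintaining a list of incomparable ones. A new string is ignored if it is a prefix of a listed string. Otherwise it replaces the listed string it extends, or is appended if there is none. The $u$-th program computes the union of the strings that occupy place $u$. For the batch of $(b,f)$ with $b$ valid, every prefix of $f$ is heavy. Hence one of the $w$ programs extends infinitely many prefixes of $f$, and so computes $f$.

Let the program $h(i,j,u)$ read $\varphi_i$ until it finds $\pi(B_j,\varphi_i)$, and then simulate the $u$-th program of that batch. Apply Lemma 3.1 with $C=w$. For $f\in\mathcal U$ of level $\ell$ we claim that
$$j\ge\ell\ \text{ and }\ \varphi_i\supseteq\pi(B_j,f)\ \Longrightarrow\ \lambda(i)\ge\ell-1. \tag{2}$$
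Indeed, $\varphi_i$ extends $\pi(B_\ell,f)$, so $h(i,\ell,u)$ computes $f$ for some $u\le w$. If $\lambda(i)\le\ell-2$, this contradicts (1).

For $1\le m\le K$, define $N_m(b)$ as follows. It computes $\pi(B_{\lambda(b)},f)$. It then searches for $i$ and $c$ such that $\varphi_i$ extends this prefix,
$$c\ge B_{\lambda(i)+K+1-m},$$
and $M(c)$ makes an $m$-th conjecture on $f$. It outputs that conjecture.

Assign to $f$ the largest $m\le K$ such that $M(c)$ makes at least $m$ conjectures on $f$ for some $c\ge B_{\ell+K+1-m}$. The value $m=1$ always qualifies. Let $b$ be valid. The search of $N_m(b)$ ends, since it can take $i=\min f$. By (2), whichever pair it finds satisfies
$$c\ge B_{\ell+K-m}=B_{\ell+K+1-(m+1)}\ge\min f.$$
Either $m=K$, or the maximality of $m$ excludes a further conjecture of $M(c)$. So the $m$-th conjecture is the last one, and it is correct. □

Above probability 1/2 this gives three classes, where two suffice without the bound. The third class is needed because two learners can be defeated at two different bounds.

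**Theorem 2** *There is a class in $randFIN^+(6/11)$ that is not a union of two classes in $FIN^+$.*

**Proof.** Let the positive integers effectively code the *markers* $*_0,*_1,\dots$ and the *announcements*. An announcement assigns programs to some of eleven team members. Given $b$, a member finds the last marker at a position at most $b$, and outputs the first program assigned to it after this marker. Let $\mathcal V$ consist of the recursive functions on which, for every valid bound, at least six members succeed. Choosing a member uniformly, by rejection sampling, shows that $\mathcal V\in randFIN^+(6/11)$.

Suppose $\mathcal V$ is the union of classes identified by the $FIN^+$ machines $N_1$ and $N_2$. We describe a module that starts with a string $\alpha$ ending in a marker. It reserves 18 fresh programs for its announcements, and its bound $b$ is their maximum.

*Step 1.* Append an announcement giving six programs to members 1–6. Grow the string with them until one of $N_1(b),N_2(b)$ has output a program $c$ on the current string $\beta$. Call this machine the first, and the other the second.

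*Step 2.* Append to $\beta$ an announcement giving four new programs to members 7–10. Grow the string with these and the programs of members 1 and 2, until one of the following occurs.

(a) The second machine has output on the current string. Call this string $\gamma$. All ten programs are defined on prefixes of $\gamma$, and one member has no program.

(b) $\varphi_c(|\beta|)$ converges to the announcement just appended. In this case return to $\beta$ and append an announcement giving two new programs to members 7 and 8. Grow the string with these and the programs of members 3–6, until the second machine has output on the current string $\gamma$. These six programs are defined on prefixes of $\gamma$, and three members have no program along $\gamma$.

*Step 3.* Divide the ten, or six, programs into equal halves. For each half, extend $\gamma$ by an announcement giving new programs to the members that have none. We obtain two strings that differ at $|\gamma|$, each with six programs of its own. Grow both until the outputs of $N_1(b)$ and $N_2(b)$ converge at $|\gamma|$, one to each announcement. Then halt. For $v=1,2$, let $\delta_v$ be the resulting string that contradicts the output of $N_v(b)$.

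Every function grown forever by the module has minimal index at most $b$. It belongs to $\mathcal V$ if its minimal index is at least $|\alpha|-1$, the position of its last marker.

Suppose every recursive extension of $\alpha$ has minimal index at least $|\alpha|-1$. Then the module halts. If it stayed in Step 1, neither machine would output on a function of $\mathcal V$. If it stayed in either wait of Step 2, the first machine would be wrong and the second silent. If it stayed in Step 3, each of the two functions would be computed by one of the two outputs, and the wait would end.

Run a module on $\alpha=*_0$. It halts. Let $b$ be its bound, $\delta$ its string $\delta_1$, $Q$ the six programs of that string, and $y=|\delta|$. Now run $y+1$ modules in parallel on $\delta*_0,\dots,\delta*_y$. One of these markers differs from all values $\varphi_i(y)$ with $i<y$, so some module halts. Take the first that does. Let $b'$ be its bound and $\delta'$ its string $\delta_2$. Grow $\delta'$ forever with its own six programs and with $Q$.

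The resulting function $f$ is in $\mathcal V$. For bounds below $y$ the six programs of $Q$ are output, and for all other bounds the six programs of $\delta'$ are. Both $b$ and $b'$ are valid for $f$. But $N_1(b)$ and $N_2(b')$ are both wrong on $f$, a contradiction. □

## 4 Reduction to one coin toss

The hypothesis $p>1/2$ was used in Theorem 1 to recognize valid bounds. Without it we can still remove all mindchanges but one.

**Theorem 3** *Every class in $EX_k^+$ is a union of $2(k+1)(k+3)$ classes in $EX_1^+$.*

**Proof.** Let $M$ identify $\mathcal U$, and put $K=k+1$. For $\varepsilon\in\{0,1\}$ and $1\le m\le K$, consider the following procedure. It reads a function $g$, at most one value per step, and works in rounds. Put $j_0=-1$ and $t_0=0$.

*Round $e\ge1$.* Search for numbers $j,i,c$ and a prefix $\sigma$ of $g$ such that:

(i) $j>j_{e-1}$, $j\equiv\varepsilon\pmod 2$, and $i\le B_j\le c$;

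(ii) $M(c)$ has made an $m$-th conjecture on $\sigma$;

(iii) $\varphi_i\supseteq\sigma$ and $|\sigma|\ge t_{e-1}$;

(iv) whenever $1\le d<e$ and $t_d\ge B_j$, the machine $M(t_d)$ has made at least $e-d$ conjectures on $\sigma$.

When the search succeeds, record $j,i,\sigma$ as $j_e,i_e,\sigma_e$, and let $a_e$ be the conjecture in (ii). Let $t_e$ be the total number of steps taken by the procedure so far. *End of Round $e$.*

Let the program $h(i,\varepsilon,m,d,r)$ run this procedure on $\varphi_i$ to find $t_d$, not counting the time spent computing $\varphi_i$. It then finds the $r$-th conjecture of $M(t_d)$ on $\varphi_i$ and simulates it. Apply Lemma 3.1 with $C=K+1$.

Fix $f\in\mathcal U$ of level $\ell$. Take $\varepsilon\equiv\ell\pmod2$, and let $m$ be the largest number of conjectures made on $f$ by any $M(c)$ with $c\ge B_\ell$. Run the procedure on $f$ with these parameters. By the choice of $m$,
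$$j_e\ge\ell\ \Longrightarrow\ \varphi_{a_e}=f. \tag{3}$$

We claim that some round ends with $j_e\ge\ell$. Otherwise only finitely many rounds end, say $e\ge0$ of them, and by parity they all have $j\le\ell-2$. We show that round $e+1$ can end with $j=\ell$, $i=\min f$, a number $c$ attaining the maximum $m$, and a sufficiently long $\sigma$.

Only (iv) needs checking. Let $1\le d\le e$ and $t_d\ge B_\ell$. We need $M(t_d)$ to make at least $e+1-d$ conjectures on $f$. For $d=e$ this holds because $t_d$ is valid. For $d<e$, condition (iv) of round $e$ shows that $M(t_d)$ has made its $(e-d)$-th conjecture on $\sigma_e$. By (iii), $\varphi_{i_e}\supseteq\sigma_e\supseteq f{\upharpoonright}t_d$. Hence this conjecture computes the same function as
$$h(i_e,\varepsilon,m,d,e-d).$$
All five arguments are at most $B_{\ell-2}$, since $i_e\le B_{j_e}$ and $e\le\ell$. By (1) the conjecture is wrong, so $M(t_d)$ makes another. Thus round $e+1$ ends, and this contradiction proves the claim.

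Next, $M$ never makes $K+1$ conjectures. So, by (iv), if $d\ge1$ and round $d+K+1$ ends, then
$$B_{j_{d+K+1}}>t_d. \tag{4}$$

Put $q=K+2$. Let $z$ be the number of rounds that end, taken modulo $q$, or 0 if infinitely many end. We divide $\mathcal U$ according to the triple $(\varepsilon,m,z)$. There are $2K(K+2)$ triples.

Given the triple and a valid bound $b$, run the procedure for $b$ steps. Continue, if necessary, until the number $e$ of completed rounds is positive and congruent to $z$ modulo $q$. Conjecture $a_e$. If round $e+q$ ever ends, change the conjecture to $a_{e+q}$.

The first conjecture is always made. If it is not changed, then $e$ is the last completed round, and $a_e$ is correct by the claim and (3). If it is changed, then (4) gives $B_{j_{e+q}}>t_{e+1}>b\ge\min f$. So $j_{e+q}\ge\ell$, and $a_{e+q}$ is correct. □

## 5 Necessity of the last coin toss

Our example is a variant of the self-describing classes of [Bar 74, CS 83]:
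$$\mathcal W=\{f\in\mathcal R:\ \text{for every }x\ge\min f,\ f(x)=0\text{ or }\varphi_{f(x)}=f\}.$$
This class is in $EX_1^+$. Given $b$, conjecture $(f{\upharpoonright}b)0^\infty$, and change to $f(x)$ at the first $x\ge b$ with $f(x)\ne0$.

The lower bound rests on a game played on a stack of subsets of $\{1,\dots,n\}$, initially empty. In a move, Builder selects a top segment $Y$ of the stack, possibly empty. The opponent must name a set $S\subseteq\{1,\dots,n\}$ that is contained in no member of $Y$. Then $Y$ is removed and $S$ is pushed. Builder wins if the opponent has no answer.

The next proof adapts the doubling argument behind Burling's triangle-free graphs of large chromatic number [Bur 65, PKK+ 14].

**Lemma 5.1** *Builder has a computable strategy that wins within $2^{2^n}$ moves.*

**Proof.** Let $F(Y)$ be the family of legal answers to $Y$. Then $F(XY)=F(X)\cap F(Y)$. We show by induction on $r\le2^n$ that, in at most $2^r-1$ moves and without touching the existing stack, Builder can either win or add a segment $Z$ with $|F(Z)|\le2^n-r$.

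For $r=0$ take the empty segment. For $r+1$, use the strategy for $r$ twice, adding $X$ and then $Y$. If $F(X)\ne F(Y)$, their intersection has fewer than $2^n-r$ members, so take $Z=XY$. If $F(X)=F(Y)$, select $Y$. The answer $S$ belongs to $F(X)$ but not to $F(XS)$, so take $Z=XS$.

For $r=2^n$ we have $F(Z)=\emptyset$, and selecting $Z$ wins. □

**Theorem 4** *The class $\mathcal W$ is not a finite union of classes in $FIN^+$. The same holds for its subclass of eventually zero functions.*

**Proof.** Given machines $N_1,\dots,N_n$, each making at most one conjecture, we construct an eventually zero $f\in\mathcal W$ on which each of them fails for some valid bound.

We play Builder's strategy and maintain a string $\sigma$, initially empty, whose nonzero values are programs under our control. A stack entry $D$ records a set of machines that have already committed themselves. It carries positions $y_D\le x_D<|\sigma|$, a bound $b_D$, a finite set $T_D$ of *rivals*, and a list of *candidates*. The value $\sigma(x_D)$ is one of the candidates.

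*A move.* Let Builder select $Y$.

1. Put $y=|\sigma|$. Reserve $y+n+1$ fresh programs as candidates. Let $b$ be the largest program reserved so far.

2. Treat the entries of $Y$ from the top down. For the current top entry $D$, grow $\sigma$ with all the programs that occur in it as nonzero values at positions $\ge x_D$. When some $N_v(b)$ with $v\notin D$ has output on $\sigma$, remove $D$.

3. Let $S$ be the set of all $v$ such that $N_v(b)$ has output on $\sigma$. By Step 2, it is a legal answer to $Y$. Push $S$ with $y_S=y$, $x_S=|\sigma|$, $b_S=b$ and the new candidates. Let $T_S$ consist of $0,\dots,y-1$ and the outputs of $N_v(b)$ for $v\in S$. Append the first candidate to $\sigma$.

*An interruption.* In parallel, for every entry $D$ on the stack, compute $\varphi_c(x_D)$ for all $c\in T_D$. If one of these values is found to equal $\sigma(x_D)$, abandon the current move. Restore the game and $\sigma$ to their state at the end of the move that pushed $D$, and replace $\sigma(x_D)$ by the next candidate of $D$. Then begin a new move. Programs deleted from $\sigma$ are never used again.

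Each rival rejects at most one candidate, and $|T_D|\le y_D+n$. So the candidates never run out.

The definitions of our programs are consistent. While $D$ remains on the stack, no program occurring before position $x_D$ is extended, so each of them is defined only on a prefix of $\sigma{\upharpoonright}x_D$. Hence, even after an interruption, every program in $\sigma$ is defined only on a prefix of $\sigma$. Also, $\sigma$ is zero on the interval $[y_D,x_D)$, because Step 2 appends only zeros.

Call each insertion of a candidate into $\sigma$ a *placement*. Arrange the placements in a tree, with the initial state as the root. The parent of a placement is the placement in force for the preceding move of its play. Only one move is ever begun directly from a given node, so its children are placements of the finitely many candidates of a single entry. By Lemma 5.1 the depth of the tree is bounded. The tree is therefore finite.

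It follows that the construction eventually stays forever in Step 2, with some top entry $D$ and current bound $b$, and is never again interrupted. Let $f=\sigma0^\infty$ be the function it grows. All nonzero values of $f$ at positions $\ge x_D$ are programs for $f$. No rival of $D$ takes the value $f(x_D)$ at $x_D$, so no rival computes $f$. In particular, $\min f\ge y_D$. Since $f$ is zero on $[y_D,x_D)$, we have $f\in\mathcal W$.

Finally, $\min f\le f(x_D)\le b_D\le b$, so both bounds are valid. For $v\in D$, the machine $N_v(b_D)$ outputs a rival on $f$. For $v\notin D$, the machine $N_v(b)$ outputs nothing on $f$. □

The same example shows how far the inclusion $FIN^+\subseteq BC$ of [FKS 96, Theorem 11] extends. The negative half follows the diagonalization of [Bar 74].

**Theorem 5** *$randFIN^+(p)\subseteq BC$ if and only if $p>1/2$.*

**Proof.** Let $P$ succeed on $f$ with probability $p>1/2$. Put $\psi_{b,t}(x)=y$ if runs of $P(b)$ of weight greater than 1/2 have output on $f{\upharpoonright}t$ programs giving $y$ at $x$. These partial functions increase with $t$. For valid $b$ they are contained in $f$, and they equal $f$ for large $t$.

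At time $t$, discard those $b\le t$ for which $t$ steps of each program show that $\psi_{b,t}$ contradicts $f{\upharpoonright}t$. Conjecture the program that returns the first value obtained from a remaining $\psi_{b,t}$ with $b\le t$. Each of the finitely many invalid $b$ either has $\psi_{b,t}\subseteq f$ for all $t$ or is discarded for all large $t$. So almost all conjectures are correct.

For the converse, suppose a machine $L$ identifies $\mathcal W$ in the sense of $BC$. Begin with the empty string. Given $\sigma$, define all programs occurring in it as nonzero values to agree with it, and reserve $|\sigma|+2$ fresh programs. For at least one of them, $a$, the function $\sigma a0^\infty$ has minimal index greater than $|\sigma|$, and so belongs to $\mathcal W$. A search therefore finds a reserved $a$ and a string $\tau=\sigma a0^t$ with $\varphi_{L(\tau)}(|\tau|)=0$. Replace $\sigma$ by $\tau a$ and repeat.

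Every nonzero value of the limit function is a program for it, so the limit is in $\mathcal W$. But $L$ errs on it infinitely often. □

We can now put the results together.

**Theorem 6** *Let $0<p,q\le1$.*

1. *The values of $\kappa^+(p)$ are those in Figure 1.*
2. *Every class in $randFIN^+(p)$ is a union of $O(p^{-2})$ classes, each identified from a valid bound with probability at least 1/2 using one coin toss.*
3. *Every class in $randFIN^+(p)$ is a finite union of classes in $randFIN^+(q)$ if and only if $p>1/2$ or $q\le1/2$.*

**Proof.** Lemmas 2.1 and 2.2 give at most 0, 1 and 2 mindchanges for $p>2/3$, $p>6/11$ and $p>1/2$, respectively. Theorem 1 turns these into the upper bounds of part 1. By [Fre 79] there is a class in $randFIN(2/3)\setminus FIN$, and by [FKS 96, Theorem 13] it is not in $FIN^+$. Thus $\kappa^+(p)\ge2$ for $p\le2/3$. The remaining lower bounds are Theorems 2 and 4.

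Part 2 follows from Lemma 2.1 with $n=\lfloor2/p\rfloor+1$ and Theorem 3.

Parts 1 and 2 give the positive cases of part 3. If $p\le1/2<q$, then $\mathcal W\in randFIN^+(p)$. A finite cover of $\mathcal W$ by classes in $randFIN^+(q)$ would, by part 1, give a finite cover by classes in $FIN^+$. This contradicts Theorem 4. □
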